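\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\cash}{\mathrm{cash}}
\newcommand{\X}{\mathbf{X}}

\title{The Maximin Share Guarantee of Budget-feasible Maximum Nash Social Welfare: Exact Ratios and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Li and Gan (IJCAI 2021) proved that a budget-feasible allocation of maximum {\em Nash social welfare} (NSW) is Pareto optimal (PO) and $1/4$-approximately envy-free up to one good ($1/4$-EF1), even for sub-additive valuations.
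They asked what it guarantees with respect to the {\em maximin share} (MMS).
We answer this question exactly for every number $n\ge2$ of agents, and prove limits on what other rules can do.

For additive valuations the ratio is $1/\mu_n$, where $\mu_n\sim\sqrt{en}$ solves $\lfloor\mu\rfloor\,\mu\,(1-1/\mu)^{\lfloor\mu\rfloor}=n-1$.
No rule that maximizes a fixed increasing function of the agents' values does better.
For every fixed integer budget-cost ratio we also find the leading constant as $n\to\infty$.

For sub-additive valuations the ratio is $1/(2n-2)$, and its order is forced by PO and approximate EF1 alone: for every $\alpha\in(0,1]$ there is a sub-additive instance in which no PO and $\alpha$-EF1 allocation is better than $13/(\alpha^2n)$-MMS.
\end{abstract}

\section{Introduction}

An agent can judge an allocation by comparing her bundle with those of the others, or by comparing it with a share of the whole.
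For indivisible goods, the standard notions of the two kinds are {\em envy-freeness up to one good} (EF1) and the {\em maximin share} (MMS)~\cite{budish}.
The MMS of an agent is the value she can secure by forming $n$ bundles and receiving the worst.
A Max-NSW allocation, which maximizes the product of the agents' values, has guarantees of both kinds.
For additive valuations without constraints, Caragiannis et al.~\cite{ckmpsw} showed that it is EF1 and Pareto optimal (PO), and that its worst-case MMS ratio is exactly
\[
\pi_n=\frac{2}{1+\sqrt{4n-3}}\sim\frac1{\sqrt n}.
\]

Wu, Li and Gan~\cite{wlg} studied the setting in which items have costs and agents have budgets.
They showed that a Max-NSW allocation is $1/4$-EF1 and PO, for additive and also for sub-additive valuations.
In the additive case their ratio tends to $1/2$ as budgets become large relative to costs.
They closed by asking whether Max-NSW has guarantees for share-based notions such as the MMS.
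We study how much of the MMS can be added to their theorem, either by Max-NSW or by a different rule.

\subsection{Our Results}

Under budget constraints, an agent computes her MMS using $n$ disjoint bundles that she can afford.
An allocation is $\beta$-MMS if everyone receives at least $\beta$ times this share.
For $\mu\ge2$ let
\begin{equation}\label{eq:F}
F(\mu)=\max_{t\in\{1,2,\dots\}}t\mu\Big(1-\frac1\mu\Big)^t=\lfloor\mu\rfloor\,\mu\Big(1-\frac1\mu\Big)^{\lfloor\mu\rfloor},
\end{equation}
and let $\mu_n$ be the unique solution of $F(\mu)=n-1$.

\medskip
\noindent{\bf Main Result 1.} {\em For additive valuations and every $n\ge2$, the worst-case MMS ratio of Max-NSW is exactly $1/\mu_n\sim1/\sqrt{en}$. No welfarist rule has a better ratio.}

\medskip
\noindent
A welfarist rule maximizes a fixed increasing function of the vector of values. We require neither symmetry nor continuity of this function.
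The table compares the ratios with and without budgets.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$n$ & 2 & 3 & 4 & 5 & 10\\
\midrule
without budgets, $\pi_n$~\cite{ckmpsw} & 0.618 & 0.500 & 0.434 & 0.390 & 0.282\\
with budgets, $1/\mu_n$ & 0.500 & 0.382 & 0.318 & 0.280 & 0.192\\
\bottomrule
\end{tabular}
\end{center}
Our tight instance has an item that uses up a whole budget.
Following~\cite{wlg}, we therefore also consider instances in which every budget is at least $\kappa$ times every cost.

\medskip
\noindent{\bf Main Result 2.} {\em For additive valuations and a fixed integer $\kappa\ge1$, the worst-case MMS ratio of Max-NSW is $(1+o(1))/\sqrt{a_\kappa n}$ as $n\to\infty$, where $a_\kappa\in(1,e]$ solves $a\ln a-a+1=1/\kappa$.}

\medskip
\noindent
Since $a_\kappa\to1$, large budgets recover the leading constant of the unconstrained setting. For EF1, in contrast, a factor of $2$ is lost however large the budgets are~\cite{wlg}.

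Our last result concerns sub-additive valuations, the most general class covered in~\cite{wlg}.
Here the lower bound makes no assumption on how the allocation is chosen.

\medskip
\noindent{\bf Main Result 3.} {\em For sub-additive valuations and every $n\ge2$, the worst-case MMS ratio of Max-NSW is exactly $1/(2n-2)$. For every $\alpha\in(0,1]$, there is a sub-additive instance in which no PO and $\alpha$-EF1 allocation is better than $13/(\alpha^2n)$-MMS.}

\medskip
\noindent
So for sub-additive valuations and each fixed $\alpha\in(0,1/4]$, the best MMS ratio compatible with PO and $\alpha$-EF1 is $\Theta(1/n)$, and Max-NSW attains this order.
Without the condition on envy, PO is compatible with a constant ratio, by recent results~\cite{mms8,mms9}.
Bounding envy by any constant factor thus costs a factor of order $n$ in the share.
A constant MMS ratio remains impossible when PO is relaxed by a sufficiently small constant (Theorem~\ref{thm:impossible}).

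\paragraph{Technical Novelty.}
The proofs in~\cite{wlg} move items between two agents.
Such moves do not determine the MMS ratio.
An agent may have to discard her whole bundle to make room for one small item, so a move may pay off only if she takes from about $\sqrt{en}$ agents at once.
We record in a matrix how much each other agent would lose with each of her MMS bundles.
A convexity argument finds a column with small total loss, and averaging over subsets of this column gives the exact ratio.

For the impossibility result we add many small items that all agents value equally.
Approximate EF1 forces everyone to hold some of them, so they can serve as side payments.
PO then forces one agent to sell the items on which her share depends, and approximate EF1 forbids her to keep the proceeds.

\subsection{Related Work}

The closest results are the MMS bound of Caragiannis et al.~\cite{ckmpsw} and the EF1 bounds of Wu et al.~\cite{wlg}.
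Example~\ref{ex:additive} combines ideas from their tight instances: one large and one small item per agent from the former, and an item that fills a budget from the latter.
The EF1 ratio of Max-NSW has also been studied for budgets with identical valuations~\cite{glw}, and for matroids and independence systems~\cite{ces,wcn}.
Its MMS ratio has been studied for bivalued submodular valuations~\cite{cvz}.
Without constraints, Max-NSW is the only welfarist rule that guarantees EF1, under regularity conditions~\cite{suk,ys,cst}.
As in those proofs, our bound for welfarist rules applies the rule to rescaled copies of an instance.

Maximin shares under downward-closed constraints were studied by Li and Vetta~\cite{lv} and Hummel~\cite{hummel}.
Constant MMS ratios are attainable for fractionally sub-additive (XOS) valuations~\cite{ghssy}, and ratios $1/8$~\cite{mms8} and $1/9$~\cite{mms9} were recently obtained for sub-additive valuations.
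Feige and Fine~\cite{ff} combine EF1 with a constant MMS ratio for submodular valuations.
They also note that, without constraints, EF1 implies $1/n$-MMS for sub-additive valuations.

EF1 and PO are incompatible for sub-additive valuations~\cite{ckmpsw} and even for submodular ones~\cite{ms,cn}, where the incompatibility extends to $\alpha$-EF1 for all $\alpha>3/4$~\cite{cn}.
Our impossibility result covers the range $\alpha\le1/4$, in which PO and $\alpha$-EF1 allocations always exist.

\section{Preliminaries}

We use the model of~\cite{wlg}.
There are agents $N=[n]$, with $n\ge2$, and a finite set $M$ of items.
Item $g$ has cost $c_g\ge0$, and $c(S)=\sum_{g\in S}c_g$.
Agent $i$ has a budget $B_i>0$ and a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$.
All valuations are {\em sub-additive}, i.e., $v_i(S\cup T)\le v_i(S)+v_i(T)$.
In Sections~\ref{sec:additive} and~\ref{sec:large} they are additive.
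An {\em allocation} $\X=(X_0,X_1,\dots,X_n)$ is a partition of $M$ with $c(X_i)\le B_i$ for all $i\in N$.
The set $X_0$ goes to a charity.

\begin{definition}[Max-NSW]
Let $N^+$ be the set of agents with positive value in $\X$.
We call $\X$ a Max-NSW allocation if no allocation gives positive value to more than $|N^+|$ agents, and $\X$ maximizes $\prod_{i\in N^+}v_i(X_i)$.
\end{definition}

This is the convention of~\cite{ckmpsw}. When all agents can have positive value, it just says that $\X$ maximizes the NSW $\prod_{i\in N}v_i(X_i)$.

\begin{definition}[MMS]
The share $\MMS_i$ is the maximum of $\min_{\ell}v_i(P_\ell)$ over pairwise disjoint sets $P_1,\dots,P_n\subseteq M$ of cost at most $B_i$ each.
Sets attaining the maximum are {\em MMS bundles} of $i$.
For $\beta\in[0,1]$, an allocation is $\beta$-MMS if $v_i(X_i)\ge\beta\cdot\MMS_i$ for all $i\in N$.
\end{definition}

\begin{definition}[EF1]
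An allocation is $\alpha$-EF1 if for all $i,j\in N$, every nonempty $S\subseteq X_j$ with $c(S)\le B_i$ contains an item $g$ with $v_i(X_i)\ge\alpha\cdot v_i(S\setminus\{g\})$.
\end{definition}

\begin{definition}[PO]
An allocation $\X$ is PO if no allocation is at least as good for all agents and better for one.
For $\epsilon\ge0$, it is {\em weakly $(1+\epsilon)$-PO} if no allocation $\mathbf Y$ has $v_i(Y_i)>(1+\epsilon)v_i(X_i)$ for all $i\in N$.
\end{definition}

A PO allocation is weakly $(1+\epsilon)$-PO for every $\epsilon\ge0$.
By symmetry, it is enough to prove MMS guarantees for agent $n$.
Throughout, we write $r=n-1$, so the other agents form the set $[r]$.

\begin{lemma}\label{lem:exchange}
Let $\X$ be a Max-NSW allocation, with the valuations scaled so that $v_i(X_i)=1$ for $i\in N^+$.
If $\MMS_n>0$, then $n\in N^+$, and every $S\subseteq M$ with $c(S)\le B_n$ satisfies
\begin{equation}\label{eq:exchange}
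v_n(S)\prod_{j\in N^+\cap[r]}v_j(X_j\setminus S)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose $n\notin N^+$.
By sub-additivity, each $j\in N^+$ holds an item $g_j$ with $v_j(\{g_j\})>0$.
One of the $n$ MMS bundles of agent $n$ avoids these at most $r$ items.
Giving it to her, and $g_j$ to each $j\in N^+$, increases the number of agents with positive value, a contradiction.
For~\eqref{eq:exchange}, compare $\X$ with the allocation that gives $S$ to agent $n$ and $X_j\setminus S$ to each $j\in[r]$.
\end{proof}

Given $\X$, we split a set $P$ into $r$ {\em pieces}: $A_j=P\cap X_j$ for $2\le j\le r$, and $A_1$ is the rest of $P$.
Then $A_j\cap X_j=P\cap X_j$ for all $j\in[r]$, and $A_j$ is disjoint from the bundles of the other agents in $[r]$.

\section{Max-NSW Allocation is $1/\mu_n$-MMS for Additive Valuations}\label{sec:additive}

We first check that $\mu_n$ is well defined.
In~\eqref{eq:F}, the term for $t+1$ is at least the term for $t$ exactly when $t+1\le\mu$, so the maximum is attained at $t=\lfloor\mu\rfloor$.
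Each term is continuous and strictly increasing in $\mu$, and hence so is $F$.
As $F(2)=1$ and $F(\mu)\ge\mu-1$, there is a unique solution $\mu_n$, and $2\le\mu_n\le n$.
Since $F(\mu)\sim\mu^2/e$, we have $\mu_n\sim\sqrt{en}$.

\begin{theorem}\label{thm:additive}
For additive valuations, every Max-NSW allocation is $1/\mu_n$-MMS.
For every $n\ge2$ the ratio is tight, even with identical budgets.
\end{theorem}

We give the tight instance first.

\begin{example}\label{ex:additive}
Let $\mu=\mu_n$ and $\epsilon>0$, and let all budgets be $1$.
There is an item $o$, and there are items $b_j,s_j$ for each $j\in[r]$.
Agent $j\in[r]$ values only $b_j$ and $s_j$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $o$ & $b_j$ & $s_j$\\
\midrule
cost & $1$ & $1/(2r)$ & $1/(2r)$\\
value to agent $n$ & $1+\epsilon$ & $\mu$ & $\mu/r$\\
value to agent $j$ & $0$ & $1-1/\mu$ & $1/\mu$\\
\bottomrule
\end{tabular}
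\end{center}
The bundles $\{b_1\},\dots,\{b_r\},\{s_1,\dots,s_r\}$ show that $\MMS_n\ge\mu$.
The allocation with $X_n=\{o\}$ and $X_j=\{b_j,s_j\}$ has NSW $1+\epsilon$.

Consider an allocation of positive NSW in which agent $n$ does not hold $o$.
She holds $k$ of the items $b_j$ and $t$ of the items $s_j$, all with different indices.
The NSW is then at most $\mu(k+t/r)\mu^{-k}(1-1/\mu)^t$.
For $k=0$ this is at most $F(\mu)/r=1$.
For $k\ge1$, using only $2\le\mu\le n$, we have
\begin{equation}\label{eq:big}
\mu\Big(k+\frac tr\Big)\mu^{-k}\Big(1-\frac1\mu\Big)^t
\le k\mu^{1-k}\left[\Big(1+\frac1r\Big)\Big(1-\frac1\mu\Big)\right]^t\le1 .
\end{equation}
So every Max-NSW allocation gives $o$ to agent $n$.
This fills her budget, and she obtains at most $(1+\epsilon)/\mu_n$ of her share.
\end{example}

\subsection{Proof of Theorem~\ref{thm:additive}}

The guarantee rests on the following lemma, which we prove in Section~\ref{sec:matrix}.

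\begin{lemma}\label{lem:matrix}
Let $\mu\ge2$, and let $(x_{j\ell})$ be a nonnegative $r\times(r+1)$ matrix.
Suppose that every row has sum at most $1$ and every column $\ell$ has $\prod_j(1-x_{j\ell})\le1/\mu$. Then
\begin{enumerate}
\item[(a)] $\mu(1-1/\mu)^r\le1$;
\item[(b)] if $\mu\ge3$, some column has entries $y_1,\dots,y_r\le1/2$ with
$\displaystyle\frac1r\sum_{j=1}^r\frac1{1-y_j}\le\frac{\mu}{\mu-1}$.
\end{enumerate}
\end{lemma}

Let $\X$ be a Max-NSW allocation, scaled as in Lemma~\ref{lem:exchange}, and let $\mu=\MMS_n$.
We must show that $\mu\le\mu_n$.
We may assume $\mu>2$, and it suffices to prove $F(\mu)\le r$.

Let $P_1,\dots,P_n$ be MMS bundles of agent $n$, and set $x_{j\ell}=v_j(X_j\cap P_\ell)$ for $j\in[r]$.
Every row has sum at most $1$, and the rows of agents outside $N^+$ are zero.
Inequality~\eqref{eq:exchange} with $S=P_\ell$ gives $\prod_j(1-x_{j\ell})\le1/\mu$.
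So Lemma~\ref{lem:matrix} applies.

For $r=1$, part (a) gives $\mu\le2$, so we have $r\ge2$.
By Bernoulli's inequality and part (a), $\mu-r<\mu(1-1/\mu)^r\le1$.
Hence $t=\lfloor\mu\rfloor$ is at most $r$.

\paragraph{Case 1: $\mu<3$.}
If $r=2$, then $F(\mu)=2\mu(1-1/\mu)^2\le2$ by part (a).
If $r\ge3$, then $F(\mu)<F(3)=8/3<r$.

\paragraph{Case 2: $\mu\ge3$.}
Take the column $(y_j)$ from part (b), and let $A_1,\dots,A_r$ be the pieces of the corresponding MMS bundle.
Agent $n$ can afford any union of pieces, so~\eqref{eq:exchange} gives
\[
\sum_{j\in J}v_n(A_j)\le\prod_{j\in J}\frac1{1-y_j}\qquad\text{for all }J\subseteq[r].
\]
Average this over all sets $J$ of size $t$.
The left side averages to at least $t\mu/r$.
For the right side we use Maclaurin's inequality: the average product of $t$ out of $r$ nonnegative numbers is at most the $t$-th power of their mean.
We obtain
\[
\frac{t\mu}{r}\le\Big(\frac1r\sum_{j=1}^r\frac1{1-y_j}\Big)^t\le\Big(1-\frac1\mu\Big)^{-t},
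\]
that is, $F(\mu)\le r$. \qed

\paragraph{Remark.}
The only property of budgets used here is that subsets of feasible bundles are feasible.
The proof also covers XOS valuations, i.e., maxima of nonnegative additive functions.
In~\eqref{eq:exchange}, bound $v_j$ from below by an additive function that agrees with it on $X_j$, and $v_n$ by one that agrees with it on $P_\ell$.

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{sec:matrix}

Let $L(z)=\min\{\ln\mu,-\ln(1-z)\}$ for $z\in[0,1]$, with $L(1)=\ln\mu$.
Every column satisfies
\begin{equation}\label{eq:column}
\sum_jL(x_{j\ell})\ge\ln\mu .
\end{equation}
Indeed, either one term equals $\ln\mu$, or the sum equals $-\ln\prod_j(1-x_{j\ell})$.
To bound the rows, define
\[
h(y)=\begin{cases}-\ln(1-1/\mu+y)&\text{if }0\le y\le1/\mu,\\ -\ln(\mu y)&\text{if }1/\mu\le y\le1/2.\end{cases}
\]

\begin{claim}\label{clm:row}
If $y\in[0,1/2]$ and $z_1,\dots,z_k\ge0$ have sum at most $1-y$, then $\sum_iL(z_i)\le\ln\mu+h(y)$.
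\end{claim}
\begin{proof}
We use the inequality $\prod_i(1-z_i)\ge1-\sum_iz_i$.
If $y\ge1/\mu$, it gives $\sum_iL(z_i)\le-\ln y=\ln\mu+h(y)$.

Let $y<1/\mu$.
Truncating each $z_i$ at $1-1/\mu$ does not change $L(z_i)$, and $L$ is convex on $[0,1-1/\mu]$.
While two of the numbers lie in the interior of this interval, move mass from the smaller to the larger until one reaches an endpoint.
This does not decrease $\sum_iL(z_i)$, and it ends with at most one number in the interior.
If no number now equals $1-1/\mu$, then at most one is nonzero, and the sum is at most $\ln\mu\le\ln\mu+h(y)$.
Otherwise, one number equal to $1-1/\mu$ contributes $\ln\mu$.
The others add up to at most $1/\mu-y$, so they contribute at most $-\ln(1-1/\mu+y)=h(y)$.
\end{proof}

Sum~\eqref{eq:column} over all columns and apply Claim~\ref{clm:row} with $y=0$ to each row.
This gives $(r+1)\ln\mu\le r\ln\mu-r\ln(1-1/\mu)$, which is part (a).

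For part (b), mark one largest entry in each row.
Some column has no mark, and its entries $y_1,\dots,y_r$ are at most $1/2$.
Sum~\eqref{eq:column} over the other $r$ columns, and apply Claim~\ref{clm:row} with $y=y_j$ to row $j$.
This gives $r\ln\mu\le\sum_j(\ln\mu+h(y_j))$, so
\begin{equation}\label{eq:hsum}
\sum_jh(y_j)\ge0 .
\end{equation}
Now let
\[
\lambda=\frac1{(\mu-1)\ln\frac{\mu}{\mu-1}}>0,\qquad Q(y)=\frac1{1-y}-\frac\mu{\mu-1}+\lambda h(y).
\]
The function $Q$ is convex on each of $[0,1/\mu]$ and $[1/\mu,1/2]$, and $Q(0)=Q(1/\mu)=0$.
Moreover, $Q(1/2)=-\lambda D(\mu)$, where $D(\mu)=\ln\frac\mu2-(\mu-2)\ln\frac\mu{\mu-1}$.
We have $D(3)=0$, and for $\mu\ge3$,
\[
D'(\mu)=\frac{2\mu-3}{\mu(\mu-1)}-\ln\Big(1+\frac1{\mu-1}\Big)\ge\frac{\mu-3}{\mu(\mu-1)}\ge0 .
\]
Thus $Q(1/2)\le0$, and by convexity $Q\le0$ on $[0,1/2]$.
Summing $Q(y_j)\le0$ over $j$ and using~\eqref{eq:hsum} proves part (b). \qed

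\subsection{No Welfarist Rule Has a Better Ratio}

A {\em welfare function} is a non-decreasing map $W:[0,\infty)^n\to\mathbb R\cup\{-\infty\}$ that is strictly increasing in each coordinate on $(0,\infty)^n$.
The associated {\em welfarist rule} returns an allocation maximizing $W(v_1(X_1),\dots,v_n(X_n))$.

\begin{theorem}\label{thm:welfarist}
For every $n\ge2$, every welfare function $W$ and every $\beta\in(1/\mu_n,1]$, there is an instance with additive valuations and identical budgets in which no allocation maximizing $W$ is $\beta$-MMS.
\end{theorem}
\begin{proof}
Suppose that every such instance has a $\beta$-MMS maximizer.
To Example~\ref{ex:additive}, add for each agent a private item of cost $0$, worth $\delta>0$ to her and nothing to the others.
Let $\X$ be the allocation of the example, with each private item given to its owner.
Choose $\epsilon$ and then $\delta$ small enough that $1+\epsilon+\delta<\beta\mu_n$, and that every allocation not giving $o$ to agent $n$ has at most $\gamma$ times the NSW of $\X$, for some $\gamma<1$.
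Then no $\beta$-MMS allocation gives $o$ to agent $n$.
Let $K=v_n(M)/v_n(X_n)$.

Let $\mathbf u\in(0,\infty)^n$ and $p\in N$.
Put agent $p$ in the role of agent $n$, and rescale the valuations so that $\X$ has value vector $\mathbf u$.
Take a $\beta$-MMS maximizer of $W$ and move all private items to their owners.
It remains a $\beta$-MMS maximizer, and its value vector $\mathbf u'$ is positive.
In $\X$, each agent other than $p$ has everything she values. Therefore
\[
W(\mathbf u')\ge W(\mathbf u),\qquad\prod_iu'_i\le\gamma\prod_iu_i,\qquad u'_p\le Ku_p,\qquad u'_j\le u_j\ \text{ for }j\ne p.
\]

Iterate this step from $\mathbf u^0=(1,\dots,1)$, always choosing as $p$ an agent with the smallest coordinate.
The agent chosen at step $s$ has $u^s_p\le\gamma^{s/n}$.
Since a coordinate can increase only when it is chosen, her coordinate is at most $K\gamma^{s/n}$ at all later steps.
So the coordinates chosen infinitely often tend to $0$, and there is at least one of them.
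The other coordinates are eventually non-increasing.
Hence there are $s<s'$ with $\mathbf u^{s'}\le\mathbf u^s$ and $\mathbf u^{s'}\ne\mathbf u^s$.
Then $W(\mathbf u^{s'})<W(\mathbf u^s)$, although $W$ never decreases along the sequence.
\end{proof}

\section{Better Ratios when Budgets are Large}\label{sec:large}

Fix an integer $\kappa\ge1$.
The function $a\ln a-a+1$ increases from $0$ to $1$ on $[1,e]$, so it equals $1/\kappa$ at a unique point $a_\kappa$.
For example, $a_1=e$ and $a_2\approx2.16$.
In this section we write $a=a_\kappa$ and
\[
\theta=1-1/\kappa=a-a\ln a .
\]

\begin{theorem}\label{thm:large}
Fix an integer $\kappa\ge1$.
Over additive instances with $B_i\ge\kappa c_g$ for all $i\in N$ and $g\in M$, the worst-case MMS ratio of Max-NSW allocations is $(1+o(1))/\sqrt{a_\kappa n}$ as $n\to\infty$.
\end{theorem}

Again we begin with the instance.

\begin{example}\label{ex:large}
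Let $r\ge4$ and $\mu=\sqrt{ar}$, so that $2\le\mu\le n$.
Take Example~\ref{ex:additive} with this value of $\mu$ and three changes.
Replace $o$ by $\kappa$ items, each of cost $1/\kappa$ and of value $1/\kappa$ to agent $n$.
Let each $b_j$ and $s_j$ cost $1/(2r\kappa)$.
Let agent $n$ value each $b_j$ at $\mu-1$.
Then $\MMS_n\ge\mu-1$, and giving the $\kappa$ new items to agent $n$ and $\{b_j,s_j\}$ to each $j$ yields NSW $1$.

Suppose that in an allocation of positive NSW, agent $n$ holds $k$ of the items $b_j$ and $t$ of the items $s_j$, where $k+t\ge1$.
She has room for at most $\kappa-1$ new items, so the NSW is at most
\[
\Big(\theta+k(\mu-1)+\frac{t\mu}r\Big)\mu^{-k}\Big(1-\frac1\mu\Big)^t .
\]
For $k\ge1$ this is less than $1$, by~\eqref{eq:big} and $\theta<1$.
For $k=0$ it is less than $(\theta+az)e^{-z}$ with $z=t/\mu$.
The latter is at most $1$, because $\theta+az$ is the tangent to $e^z$ at $z=\ln a$.
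So agent $n$ has value at most $1$ in every Max-NSW allocation, and the ratio is at most $1/(\sqrt{ar}-1)$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $\X$ be a Max-NSW allocation, scaled as in Lemma~\ref{lem:exchange}, and let $\mu=\MMS_n$.
In view of Example~\ref{ex:large}, it remains to show $\mu\le(1+o(1))\sqrt{ar}$.
We may assume that $r$ is large, that $\mu\ge\sqrt r$, and that $B_n=1$.
Let $\eta=\frac1{\kappa(\kappa+1)}$.

We first find $Z\subseteq X_n$ with $c(Z)\le1-\eta$ and $v_n(Z)\ge\theta$.
If $c(X_n)\le1-\eta$, take $Z=X_n$.
Otherwise, form disjoint groups of items of $X_n$, closing each group as soon as its cost reaches $\eta$.
A group costs less than $\eta+1/\kappa$.
After at most $\kappa-1$ groups, the remaining cost exceeds $1-\eta-(\kappa-1)(\eta+1/\kappa)=\eta$.
So we can form $\kappa$ groups, and removing the least valuable one from $X_n$ gives $Z$.

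As in the proof of Theorem~\ref{thm:additive}, Lemma~\ref{lem:matrix}(b) gives an MMS bundle whose pieces $A_1,\dots,A_r$ and losses $y_j=v_j(A_j\cap X_j)\le1/2$ satisfy
\[
\sum_j\frac{y_j}{1-y_j}=\sum_j\frac1{1-y_j}-r\le\frac r{\mu-1}.
\]
Let $q=a\ln a/(\mu-1)$.
Form $J\subseteq[r]$ by including each index independently with probability $q$, and let $S=\bigcup_{j\in J}A_j\setminus X_n$.
Apply~\eqref{eq:exchange} to $S\cup Z$ if $c(S)\le\eta$, and to $S$ otherwise.
In both cases,
\[
v_n(S)+\theta\cdot\mathbf 1[c(S)\le\eta]\le\prod_{j\in J}\frac1{1-y_j}.
\]
We have $\mathbb E[v_n(S)]\ge q(\mu-1)=a\ln a$.
Also $\mathbb E[c(S)]\le q$, so $\Pr[c(S)>\eta]\le q/\eta$.
Taking expectations gives
\[
a-\frac q\eta\le\prod_j\Big(1+\frac{qy_j}{1-y_j}\Big)\le\exp\Big(\frac{ra\ln a}{(\mu-1)^2}\Big).
\]
Here $a>1$ and $\eta$ are fixed, and $q=O(1/\sqrt r)$.
Taking logarithms, we get $(\mu-1)^2\le(1+o(1))ar$.
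\end{proof}

\section{PO and Approximate EF1 Allow Only $O(1/n)$-MMS for Sub-additive Valuations}\label{sec:sub}

For sub-additive valuations, PO alone is compatible with a constant MMS ratio.
Indeed, every unconstrained instance with monotone sub-additive valuations has a $1/8$-MMS allocation~\cite[Corollary~1.2]{mms8}.
Apply this to the sub-additive valuations $\hat v_i(S)=\max\{v_i(T):T\subseteq S,\ c(T)\le B_i\}$.
Let each agent keep her best affordable subset, and then make Pareto improvements until none is left.
We use this fact only for comparison.

\subsection{Warm-up: the Ratio of Max-NSW}

\begin{theorem}\label{thm:sub}
For sub-additive valuations, every Max-NSW allocation is $\frac1{2n-2}$-MMS.
For every $n\ge2$ the ratio is tight, even with identical budgets.
\end{theorem}

Both instances in this section use a grid of items with rows $R_1,\dots,R_r$ and columns $C_1,\dots,C_n$, with one item in each cell.
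Define
\[
f_n(S)=\max_{\ell\in[n]}|S\cap C_\ell|,\qquad
f_j(S)=\begin{cases}0&\text{if }S\cap R_j=\emptyset,\\ 4&\text{if }R_j\subseteq S,\\ 2&\text{otherwise}\end{cases}\qquad(j\in[r]).
\]
All these functions are monotone and sub-additive.
The function $f_n$ is a maximum of additive functions, and $f_j$ is the standard example separating sub-additive from XOS valuations (see, e.g.,~\cite{feige}).
If $S$ meets $k$ rows, then $f_n(S)\le k$.

\begin{example}
Let all budgets be $1$, let each grid item cost $1/(rn)$, and add an item $o$ of cost $1$.
Let $v_j=f_j/4$ for $j\in[r]$, and $v_n(S)=2f_n(S)+(1+\epsilon)\mathbf 1[o\in S]$.
The columns show that $\MMS_n\ge2r$.
Giving $o$ to agent $n$ and $R_j$ to each $j$ yields NSW $1+\epsilon$.
If agent $n$ does not hold $o$ and her bundle meets $k$ rows, the NSW is at most $2k\cdot2^{-k}\le1$.
So every Max-NSW allocation gives her $o$ alone, which is at most $(1+\epsilon)/(2n-2)$ of her share.
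\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Scale as in Lemma~\ref{lem:exchange}, assume $\MMS_n>0$, and let $P_1,\dots,P_n$ be MMS bundles of agent $n$.
For $\ell\ne\ell'$, the sets $X_j\setminus P_\ell$ and $X_j\setminus P_{\ell'}$ cover $X_j$.
So each $j\in N^+\cap[r]$ has $v_j(X_j\setminus P_\ell)<1/2$ for at most one $\ell$.
Hence some MMS bundle $P$ has $v_j(X_j\setminus P)\ge1/2$ for all these $j$.
By~\eqref{eq:exchange}, each of its $r$ pieces is worth at most $2$ to agent $n$.
By sub-additivity, $\MMS_n\le v_n(P)\le2r$.
\end{proof}

\subsection{A Lower Bound for All Rules}

\begin{theorem}\label{thm:impossible}
For every $n\ge2$ and $\alpha\in(0,1]$, there is an instance with sub-additive valuations with the following property.
For every $\epsilon\ge0$, if an allocation is $\alpha$-EF1, weakly $(1+\epsilon)$-PO and $\beta$-MMS, then
\[
\beta\le\frac{13}{\alpha^2n}+\frac{12\epsilon}{\alpha}.
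\]
In particular, no PO and $\alpha$-EF1 allocation is better than $13/(\alpha^2n)$-MMS.
This holds even when every agent can afford all items.
\end{theorem}
\begin{proof}
Let $H=\lceil6/\alpha\rceil$, so that $H\le7/\alpha$.
The items are those of the grid, together with $n^2H$ {\em coins}.
Every item costs $1$, and every budget is at least $|M|$.
Let $\cash(S)$ be the number of coins in $S$ divided by $n$, so the total cash is $nH$.
The valuations are
\[
v_i(S)=f_i(S)+\cash(S)\qquad(i\in N).
\]
Agent $n$ can form $n$ bundles, each with one column and cash $H$. Hence $\MMS_n\ge r+H\ge n$.

Let $\X$ be $\alpha$-EF1, weakly $(1+\epsilon)$-PO and $\beta$-MMS.
As $\beta\le1$, we may assume $\epsilon\le\alpha/12$.
Let $\Delta=12\epsilon n/\alpha+1$, so that $\Delta\le n+1$.

\paragraph{Step 1: little cash can be freed.}
We claim that every allocation $\mathbf Y$ with $v_i(Y_i)\ge v_i(X_i)$ for all $i\in N$ satisfies
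\begin{equation}\label{eq:free}
\cash(Y_0)<\Delta .
\end{equation}
We have $\sum_iv_i(X_i)\le nH+5r\le12n/\alpha$.
So giving each agent $i$ a further $\lfloor n\epsilon v_i(X_i)\rfloor+1$ coins takes cash at most $\Delta$.
If $Y_0$ held that much, we could raise the value of every agent strictly above $(1+\epsilon)v_i(X_i)$, a contradiction.

\paragraph{Step 2: every agent has value at least $4$.}
By~\eqref{eq:free} with $\mathbf Y=\X$, the agents together hold cash more than $nH-n-1$.
So some agent holds cash more than $H-1-1/n$.
Her coins, with any one removed, are worth more than $H-2\ge4/\alpha$ to every agent.
Since $\X$ is $\alpha$-EF1, we get $v_i(X_i)\ge4$ for all $i\in N$.

\paragraph{Step 3: agent $n$ has items from few rows.}
Let $J$ be the set of $j\in[r]$ such that $X_n$ meets $R_j$.
Each $j\in J$ has $f_j(X_j)\le2$, so $\cash(X_j)\ge2$ by Step 2.
For each $j\in J$, give the whole row $R_j$ to agent $j$, and let her pay cash $1$ to agent $n$ and cash $1$ to the charity.

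Agent $j\in J$ gains at least $2$ from her row and pays $2$.
Agent $n$ loses $f_n(X_n)\le|J|$ and receives $|J|$.
The other agents have no value for these rows.
Thus nobody is worse off, and the charity holds cash at least $|J|$.
By~\eqref{eq:free},
\[
f_n(X_n)\le|J|<\Delta .
\]

\paragraph{Step 4: agent $n$ has little cash.}
If $\cash(X_n)>H$, then some $j\in[r]$ has $\cash(X_j)\le H$, and so $v_j(X_j)\le H+4\le11/\alpha$.
The $\alpha$-EF1 condition for agent $j$ and the coins of agent $n$ gives $\alpha(\cash(X_n)-1/n)\le11/\alpha$. Hence
\[
\cash(X_n)\le\frac{11}{\alpha^2}+\frac12 .
\]
This bound also holds when $\cash(X_n)\le H$.

\medskip
Combining Steps 3 and 4, we obtain
\[
\beta n\le\beta\cdot\MMS_n\le v_n(X_n)\le\frac{11}{\alpha^2}+\frac32+\frac{12\epsilon n}\alpha\le\frac{13}{\alpha^2}+\frac{12\epsilon n}\alpha .\qedhere
\]
\end{proof}

A Max-NSW allocation is PO and $1/4$-EF1 for sub-additive valuations~\cite[Appendix~A]{wlg}.
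Together with Theorems~\ref{thm:sub} and~\ref{thm:impossible}, this shows that for $\alpha\in(0,1/4]$, the best MMS ratio that can be guaranteed along with PO and $\alpha$-EF1 in this class lies between $\frac1{2n-2}$ and $\frac{13}{\alpha^2n}$.

\section{Discussion and Future Directions}

The MMS ratio of budget-feasible Max-NSW is exactly $1/\mu_n$ for additive valuations and exactly $1/(2n-2)$ for sub-additive valuations.
The two ratios are optimal in different senses.
The second is optimal up to a constant factor among all rules that guarantee PO and a constant approximation of EF1.
The first is exactly optimal, but we have shown this only among welfarist rules.

This leaves open whether, for additive valuations with budgets, there is always a PO allocation that approximates both EF1 and the MMS within constant factors.
Our construction does not settle this, because it needs agents who lose half the value of a long row with any one of its items.
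A second question is the dependence on $\alpha$ in Theorem~\ref{thm:impossible}.
The theorem shows that PO and a constant MMS ratio force $\alpha=O(1/\sqrt n)$ for sub-additive valuations, and we do not know whether this order can be attained.

\end{document}
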